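\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{known}{Theorem A}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CXX}{\mathcal{C}(\X^2)}
\newcommand{\MXX}{\mathcal{M}(\X^2)}
\newcommand{\T}{\mathscr{T}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}[1]{\mathbf{#1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Ground Cost Adversarial Optimal Transport without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

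\begin{document}
\maketitle

\begin{abstract}
Paty and Cuturi proved that optimal transport (OT) with a convex regularizer has the same value as unregularized OT against an adversary who pays to choose the ground cost. We extend their formula to regularizers with a nonconvex integral part and determine its exact worst-case error. If $a$ and $b$ are the masses of the largest atoms of the marginals, the error is at most $a+b-ab$ times the distance from the integrand to its convex envelope, and this constant is optimal for every pair of marginals. For atomless marginals the formula is exact and the nonconvex problem has a minimizer, even under nonconvex constraints on every row and column of the plan. For smooth nonconvex regularizers the error is $O((a+b)^2)$, which is again optimal. On $n$ equally weighted points this is $O(n^{-2})$, where the Shapley--Folkman lemma gives $O(n^{-1})$.
\end{abstract}

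\section{Introduction}

Optimal transport (OT) is most often used in machine learning with a penalty on the transport plan, such as the entropy \citep{cuturi}. \citet{pc} showed that penalizing the plan is a way of being robust to the ground cost. If $\T_c$ denotes the OT cost for the ground cost $c$, their main theorem states that
\begin{equation}\label{eq:pc}
\inf_{\pi\in\Pi(\mu,\nu)}F(\pi)=\sup_{c}\ \T_c(\mu,\nu)-F^*(c)
\end{equation}
for every convex lower semicontinuous (lsc) functional $F$. Many natural penalties are not convex: the size of the support, concave powers of the density, or a minimum load on each route in use. The right-hand side of~\eqref{eq:pc} is still a concave maximization problem for them. We ask how far its value can be from the left-hand side.

\paragraph{Convex regularization}
Duality and dual attainment for convex functionals of the plan have been studied in considerable generality, by \citet{pp} for nonlinear transport, by \citet{dg} for divergences, and by \citet{bprs} for weak transport. The last paper also treats nonconvex costs, after enlarging the set of plans.

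\paragraph{Nonconvex regularization}
For discrete OT with a nonconvex regularizer, \citet{lpb} prove weak duality and identify the dual value with that of a convex relaxation. \citet[Theorem~3.9]{abp} show that a weak transport cost can be convexified without changing the value if it is jointly continuous, with controlled growth, and the first marginal is atomless. The infimum need not be attained there, and integral functionals of the density do not have the required continuity.

\paragraph{Hidden convexity}
Nonconvex integral functionals on atomless spaces behave like convex ones under \emph{finitely many} linear constraints \citep{ap}. For finite sums, the Shapley--Folkman lemma bounds the duality gap by the nonconvexity of one term per constraint \citep{ae,ub}, and \citet{dx} show that smoothness can improve such estimates asymptotically. A coupling, however, is subject to one constraint per point of the space. For these constraints it is known that a Lebesgue density with values in $[0,1]$ has the same marginals as one with values in $\{0,1\}$ \citep{lorentz,gkrs}; see also \citet{km}. Our main tool is a quantitative, vector-valued version of this fact for arbitrary marginals.

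\paragraph{Contributions}
Let $a$ and $b$ be the masses of the largest atoms of $\mu$ and $\nu$. By the \emph{gap} we mean the difference between the two sides of~\eqref{eq:pc}.
\begin{enumerate}
\item We consider functionals built from an arbitrary lsc convex part and a nonconvex integral part with integrand $f$. We prove that the gap is at most $(a+b-ab)\sup(f-f^{**})$, and that the constant is optimal for every $(\mu,\nu)$. Thus~\eqref{eq:pc} holds on this whole class if and only if both marginals are atomless, in which case the infimum is attained (\S\ref{sec:main}).
\item For atomless marginals, we extend~\eqref{eq:pc} to nonconvex constraints on all rows and columns at once (\S\ref{sec:budget}), and give examples (\S\ref{sec:examples}).
\item For a continuous prior cost on a compact space and atomless marginals, we also remove the semicontinuity and growth assumptions, and obtain a continuous optimal adversarial cost (\S\ref{sec:dual}).
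\item Under a one-sided smoothness condition of order $\gamma\in[1,2]$, we prove that the gap is $O((a+b)^\gamma)$ and that this exponent is optimal (\S\ref{sec:smooth}).
\end{enumerate}

\section{Background and Notations}\label{sec:background}

Let $\X$ be a compact Hausdorff space or a Polish space. We write $\CXX$ for the bounded continuous functions on $\X^2$, and $\MXX$ for the finite signed Radon measures, with the weak topology induced by $\CXX$. We set $(\phi\oplus\psi)(x,y)=\phi(x)+\psi(y)$ and $\osc(c)=\sup c-\inf c$. The symbol $\iota(\cdot)$ is $0$ when its argument is true and $+\infty$ otherwise.

\paragraph{Marginals and densities}
Throughout, $\mu$ and $\nu$ are Radon probability measures on $\X$, and $\Pi=\Pi(\mu,\nu)$ is the compact convex set of their couplings. We put
\[
\rho=\mu\otimes\nu,\qquad a=\max_x\mu(\{x\}),\qquad b=\max_y\nu(\{y\}).
\]
The measure $\rho$ is defined on the completed product $\sigma$-algebra, and statements about measurable functions of $z=(x,y)$ hold almost everywhere. The \emph{marginals} of a function $u$ are its row integrals $\int u(x,y)\,d\nu(y)$ and its column integrals $\int u(x,y)\,d\mu(x)$. For $p\in L^1_+(\rho)$, we write $p\rho\in\MXX$ for the measure $c\mapsto\int cp\,d\rho$. It belongs to $\Pi$ exactly when both marginals of $p$ equal $1$.

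\paragraph{Regularized and adversarial values}
For $c\in\CXX$ and $F:\MXX\to(-\infty,+\infty]$, let $\T_c=\min_{\pi\in\Pi}\int c\,d\pi$ and $F^*(c)=\sup_{\pi\in\MXX}\int c\,d\pi-F(\pi)$. The two sides of~\eqref{eq:pc} are
\[
\W_F=\inf_{\pi\in\Pi}F(\pi),\qquad \A_F=\sup_{c\in\CXX}\T_c-F^*(c).
\]
For $\pi\in\Pi$ we have $\A_F\le F^{**}(\pi)\le F(\pi)$. In particular $\A_F\le\W_F$.

\begin{known}[\citealp{pc}, Theorem 1]
If $F$ is proper, lsc and convex, then $\A_F=\min_{\Pi}F$.
\end{known}

The original statement takes $\X$ compact and the minimum finite. Its proof needs neither: write $F=F^{**}$ and apply Sion's minimax theorem to $\int c\,d\pi-F^*(c)$ on $\Pi\times\{F^*<\infty\}$.

\paragraph{Measure-theoretic tools}
A product-measurable subset of $\X^2\times\R^N$ with nonempty sections has a measurable selection \citep[Theorem~III.22]{cv}. If $f(z,t)$ is jointly measurable and lsc in $t$, so are its conjugate and biconjugate in $t$ \citep[Chapter~14]{rw}. A bounded sequence in $L^1$ has a subsequence whose Ces\`aro means converge almost everywhere to an integrable limit \citep{komlos}.

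\section{Ground Cost Adversarial OT for Nonconvex Functionals}\label{sec:main}

\subsection{Definition}

\begin{definition}
An \emph{integrand} is a jointly measurable function $f:\X^2\times[0,\infty)\to(-\infty,+\infty]$, lsc in its last variable, such that
\[
f^*(z,s):=\sup_{t\ge0}\ st-f(z,t)
\]
is $\rho$-integrable for each $s\in\R$. Its \emph{nonconvexity} $\delta(f)$ is the least $\delta\in[0,+\infty]$ such that $f(z,\cdot)\le f^{**}(z,\cdot)+\delta$ for almost every $z$. For $p\in L^1_+(\rho)$ we set $I_f(p)=\int f(z,p(z))\,d\rho(z)$.
\end{definition}

The integral is well defined because $f\ge-f^*(\cdot,0)$. Almost every $f(z,\cdot)$ is proper and superlinear, and $f^{**}$ is an integrand with the same conjugate as $f$. The basic example is $f(z,t)=c_0(z)t+r(t)$, with $c_0$ bounded and $r$ proper, lsc and superlinear. We often omit the argument $z$.

\begin{definition}\label{def:F}
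Let $f$ be an integrand, and let $G$ be a proper lsc convex functional on $\MXX$ that is finite only on nonnegative measures. We define
\begin{equation}\label{eq:F}
F(\pi)=\inf\big\{G(\sigma)+I_f(p)\ :\ \sigma\in\MXX,\ p\in L^1_+(\rho),\ \sigma+p\rho=\pi\big\}.
\end{equation}
\end{definition}

The choice $f=\iota(t=0)$ gives $F=G$ and $\delta(f)=0$, so every proper lsc convex functional of nonnegative measures is included. The choice $G=\iota(\sigma=0)$ gives the integral regularizer $F(p\rho)=I_f(p)$, with $F=+\infty$ on all other measures. We denote this functional by $I_f$ too. The following facts from convex analysis are proved in the appendix.

\begin{lemma}\label{lem:relax}
Let $F$ be as in Definition~\ref{def:F}.
\begin{enumerate}
\item[(i)] For $c\in\CXX$, $F^*(c)=G^*(c)+\int f^*(z,c(z))\,d\rho(z)$.
\item[(ii)] The sublevel sets of $I_{f^{**}}$ are weakly compact in $L^1(\rho)$.
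\item[(iii)] $\A_F=\min\{G(\sigma)+I_{f^{**}}(p):\sigma+p\rho\in\Pi\}$.
\item[(iv)] If $I_{f^{**}}(\bar p)<\infty$, there are measurable functions $0\le t^-\le t^+<\infty$ and $0<\theta<1$ such that
\begin{equation}\label{eq:two}
\bar p=(1-\theta)t^-+\theta t^+,\qquad f^{**}(\bar p)=(1-\theta)f(t^-)+\theta f(t^+).
\end{equation}
\end{enumerate}
\end{lemma}

\subsection{Rounding with Fixed Marginals}

By Lemma~\ref{lem:relax}, closing the gap amounts to rounding $\theta$ to $0$ or $1$ without changing the marginals or increasing the cost. For $\theta:\X^2\to[0,1]$, let $E(\theta)=\{0<\theta<1\}$ be the set that is not yet rounded.

\begin{lemma}[Rounding]\label{lem:round}
Let $U,V\subset\X$ be Borel, $\bb w\in L^1(\rho;\R^m)$, $\bb g\in L^1(\rho;\R^k)$ and $\ell\in L^1(\rho)$. For every measurable $\theta:\X^2\to[0,1]$ there is a measurable $\hat\theta:\X^2\to[0,1]$, equal to $\theta$ outside $E(\theta)$, such that $u=\hat\theta-\theta$ satisfies $\int u\ell\,d\rho\le0$ and
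\begin{equation}\label{eq:constraints}
\int u\bb w\,d\nu=0\ \text{ on }U,\qquad \int u\bb w\,d\mu=0\ \text{ on }V,\qquad \int u\bb g\,d\rho=0,
\end{equation}
and such that
\begin{equation}\label{eq:round}
\rho(E(\hat\theta))\le m\,b\,\mu(U)+m\,a\,\nu(V)+k\,ab .
\end{equation}
\end{lemma}

We take an extreme point, as in the proof of Lyapunov's theorem by \citet{lind}. Since there may be infinitely many constraints, we then count dimensions on a random finite grid.

\begin{proof}
Consider the functions $\theta'$ with values in $[0,1]$ that equal $\theta$ outside $E(\theta)$ and for which $\theta'-\theta$ satisfies~\eqref{eq:constraints}. They form a nonempty weak* compact convex subset of $L^\infty(\rho)$. The functional $\int\theta'\ell\,d\rho$ attains its minimum on this set at an extreme point $\hat\theta$. Only~\eqref{eq:round} remains to be shown. Fix $\tau>0$ and let $E=\{\tau\le\hat\theta\le1-\tau\}$. By extremality,
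\begin{equation}\label{eq:rigid}
\text{every bounded $u$ that vanishes outside $E$ and satisfies~\eqref{eq:constraints} is zero.}
\end{equation}

Fix $\epsilon>0$. Each point has an open neighbourhood of $\mu$-mass at most $a+\epsilon$, and finitely many of these cover a compact set of mass at least $1-\epsilon$. So there is a finite Borel partition $(A_i)$ of $\X$ with $\alpha_i:=\mu(A_i)\le a+\epsilon$. We refine it so that $U$ is a union of cells, and discard the null cells. Choose $(B_j)$ in the same way for $\nu$ and $V$, with $\beta_j:=\nu(B_j)\le b+\epsilon$. Draw independent points $x_i\sim\mu(\cdot\,|A_i)$ and $y_j\sim\nu(\cdot\,|B_j)$, and let $z_{ij}=(x_i,y_j)$.

Let $\mathcal N$ be the random space of matrices $\bb v=(v_{ij})$ such that $v_{ij}=0$ whenever $z_{ij}\notin E$, and
\begin{equation}\label{eq:grid}
\sum_jv_{ij}\bb w(z_{ij})=0\ \ (A_i\subset U),\qquad
\sum_iv_{ij}\bb w(z_{ij})=0\ \ (B_j\subset V),\qquad
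\sum_{ij}v_{ij}\bb g(z_{ij})=0 .
\end{equation}
We claim that $\mathcal N=\{0\}$ almost surely. Fix $(i_0,j_0)$ and let $\bb v$ be the orthogonal projection onto $\mathcal N$ of the matrix with a single entry $1$ at $(i_0,j_0)$. It is measurable, because the projection onto the kernel of a matrix $L$ is $\lim_n(I+nL^\top L)^{-1}$. Also $|v_{ij}|\le1$ and $v_{i_0j_0}=\|\bb v\|^2$. Define
\[
u(z)=\frac{1}{\alpha_i\beta_j}\,\mathbb E[v_{ij}\,|\,z_{ij}=z]\qquad\text{for }z\in A_i\times B_j .
\]
This function is bounded and vanishes outside $E$. For almost every $x\in A_i\subset U$, the tower property gives
\[
\int u(x,y)\bb w(x,y)\,d\nu(y)=\frac1{\alpha_i}\,\mathbb E\Big[\sum_jv_{ij}\bb w(z_{ij})\,\Big|\,x_i=x\Big]=0 .
\]
The column constraints follow in the same way, and $\int u\bb g\,d\rho=\mathbb E\sum_{ij}v_{ij}\bb g(z_{ij})=0$. Hence $u=0$ by~\eqref{eq:rigid}, and $\mathbb E\|\bb v\|^2=\int_{A_{i_0}\times B_{j_0}}u\,d\rho=0$. As $(i_0,j_0)$ was arbitrary, the claim follows.

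Almost surely, then, the system~\eqref{eq:grid} in the unknowns $\{v_{ij}:z_{ij}\in E\}$ has full column rank. A nonzero term in the expansion of a nonzero maximal minor assigns to each unknown a distinct scalar equation in which it occurs. Give $v_{ij}$ the weight $\alpha_i\beta_j$. The unknowns assigned to the $m$ equations of row $i$ have total weight at most $m\alpha_i(b+\epsilon)$. Those assigned to column $j$ have total weight at most $m\beta_j(a+\epsilon)$. At most $k$ unknowns remain. Therefore
\[
\sum_{ij}\alpha_i\beta_j\one_E(z_{ij})\le m(b+\epsilon)\mu(U)+m(a+\epsilon)\nu(V)+k(a+\epsilon)(b+\epsilon).
\]
The left-hand side has expectation $\rho(E)$. Let $\epsilon\to0$, then $\tau\to0$.
\end{proof}

When there are no atoms, everything can be rounded and no integrability is needed.

\begin{lemma}[Purification]\label{lem:pure}
Suppose $a=b=0$. Let $\bb u_1,\dots,\bb u_N:\X^2\to[0,\infty)^m$ and $\lambda_1,\dots,\lambda_N:\X^2\to[0,1]$ be measurable, with $\sum_i\lambda_i=1$. There is a measurable partition $(S_i)$ of $\X^2$ such that $\sum_i\one_{S_i}\bb u_i$ and $\sum_i\lambda_i\bb u_i$ have the same marginals.
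\end{lemma}

\begin{proof}
Split $\X^2$ into countably many sets on each of which all the $\bb u_i$ are bounded. By monotone convergence it suffices to partition one such set $S$ so as to match the marginals of $\one_S\sum_i\lambda_i\bb u_i$. We use induction on $N$, the case $N=1$ being trivial. Write $\sum_i\lambda_i\bb u_i=\lambda_1\bb u_1+(1-\lambda_1)\bb u'$, where $\bb u'$ is a measurable convex combination of $\bb u_2,\dots,\bb u_N$. Lemma~\ref{lem:round} with $U=V=\X$, $\theta=\lambda_1\one_S$ and $\bb w=(\bb u_1-\bb u')\one_S$ gives $\hat\theta=\one_{S_1}$ for some $S_1\subset S$. The function $\one_{S_1}\bb u_1+\one_{S\setminus S_1}\bb u'$ has the required marginals. Apply the induction hypothesis to $\bb u'$ on $S\setminus S_1$.
\end{proof}

\subsection{The Adversarial Formula}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $F$ be as in Definition~\ref{def:F}, so that $\A_F=\sup_c\T_c-G^*(c)-\int f^*(z,c(z))\,d\rho(z)$.
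\begin{enumerate}
\item[(i)] If $\mu$ and $\nu$ are atomless, then $\W_F=\A_F$ and the infimum defining $\W_F$ is attained, even if $\delta(f)=+\infty$.
\item[(ii)] For arbitrary $\mu$ and $\nu$, if $\delta(f)<\infty$, then
\begin{equation}\label{eq:main}
\A_F\ \le\ \W_F\ \le\ \A_F+(a+b-ab)\,\delta(f).
\end{equation}
\item[(iii)] For every $\mu$ and $\nu$, there is an integrand with $\delta(f)\le1$ such that $F=I_f$ has $\A_F=0$ and $\W_F=a+b-ab$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\A_F\le\W_F$, we may assume $\A_F<\infty$ in (i) and (ii). By Lemma~\ref{lem:relax} there are $\sigma\ge0$ and $\bar p$ with $\sigma+\bar p\rho\in\Pi$ and $\A_F=G(\sigma)+I_{f^{**}}(\bar p)$. Take $t^\pm$ and $\theta$ as in~\eqref{eq:two}. If $p\ge0$ has the same marginals as $\bar p$, then $\sigma+p\rho\in\Pi$ and
\begin{equation}\label{eq:compare}
F(\sigma+p\rho)\le\A_F+I_f(p)-I_{f^{**}}(\bar p).
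\end{equation}

(i) Apply Lemma~\ref{lem:pure} to the two nonnegative vectors $(t^\pm,\,f(t^\pm)+f^*(\cdot,0))$ with weights $1-\theta$ and $\theta$. We obtain $p\in\{t^-,t^+\}$ with the marginals of $\bar p$ and with $I_f(p)=I_{f^{**}}(\bar p)$. Conclude by~\eqref{eq:compare}.

(ii) Choose $x_0$ and $y_0$ with $\mu(\{x_0\})=a$ and $\nu(\{y_0\})=b$. Given $\epsilon>0$, choose a set $S$ with $\rho(S^c)\le\epsilon$ on which $t^\pm$ and $f(t^\pm)$ are bounded. Apply Lemma~\ref{lem:round} with $m=1$, $k=0$ and
\[
U=\X\setminus\{x_0\},\qquad V=\X,\qquad w=(t^+-t^-)\one_S,\qquad \ell=(f(t^+)-f(t^-))\one_S .
\]
It gives $\rho(E(\hat\theta))\le b(1-a)+a$. Let $p=\bar p+(\hat\theta-\theta)w$, which lies in $[t^-,t^+]$. The column integrals of $p-\bar p$ vanish, hence so does its total integral. Its row integrals vanish off $x_0$, hence also at $x_0$ if $a>0$. So $p$ has the marginals of $\bar p$. Moreover,
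\[
f(p)\le f^{**}(\bar p)+(\hat\theta-\theta)\ell+\delta(f)\one_{E(\hat\theta)\cup S^c}.
\]
Indeed, outside $S$ we have $p=\bar p$. On $S$ the first two terms add up to $(1-\hat\theta)f(t^-)+\hat\theta f(t^+)$, which is at least $f^{**}(p)$, and equals $f(p)$ when $\hat\theta\in\{0,1\}$. Integrate, use~\eqref{eq:compare}, and let $\epsilon\to0$.

(iii) Let $E=(\{x_0\}\times\X)\cup(\X\times\{y_0\})$, so that $\rho(E)=a+b-ab$. Put $f(z,t)=t(2-t)+\iota(t\le2)$ for $z\in E$, and $f(z,t)=\iota(t=1)$ otherwise. On $E$ we have $f^{**}=\iota(t\le2)$. Hence $\delta(f)\le1$, and $\A_F=0$ by Lemma~\ref{lem:relax}(iii). Suppose $p\rho\in\Pi$ and $I_f(p)<\infty$, so that $p=1$ outside $E$. The row constraints give $b\,(p(x,y_0)-1)=0$ for $x\ne x_0$, and the column constraints give $a\,(p(x_0,y)-1)=0$ for $y\ne y_0$. The total mass then gives $ab\,(p(x_0,y_0)-1)=0$. So $p=1$ almost everywhere, and $\W_F=\rho(E)$.
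\end{proof}

\begin{remark}
On $n$ points, the bound of \citet{ub} gives $\delta(f)$ times the $\rho$-mass of the $2n-1$ heaviest entries. For uniform weights this agrees with~\eqref{eq:main}. In general it can be much larger. If nearly all the mass of both marginals is spread evenly over $\sqrt n$ points, it is close to the trivial bound $\delta(f)$, while~\eqref{eq:main} gives about $2\delta(f)/\sqrt n$. The uniform case is improved in \S\ref{sec:smooth}.
\end{remark}

\subsection{Constraints on Rows and Columns}\label{sec:budget}

Lemma~\ref{lem:pure} preserves the marginals of several functions at once. This allows us to impose a nonconvex budget on each row and each column of the plan. Let $\bb r:\X^2\times[0,\infty)\to[0,+\infty]^m$ be jointly measurable, with components lsc in $t$, and let $\bb s\in L^1(\mu;\R^m)$ and $\bb s'\in L^1(\nu;\R^m)$. We say that $\bb v:\X^2\to[0,+\infty]^m$ is \emph{within budget} if $\int\bb v\,d\nu\le\bb s$ and $\int\bb v\,d\mu\le\bb s'$.

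\begin{theorem}\label{thm:budget}
Let $\mu$ and $\nu$ be atomless and let $f$ be an integrand. Let $H:\MXX\to(-\infty,+\infty]$ be lsc and convex, with a finite continuous restriction to $\Pi$. Set
\[
F(p\rho)=H(p\rho)+I_f(p)\qquad\text{if $p\in L^1_+(\rho)$ and $\bb r(\cdot,p)$ is within budget},
\]
and $F=+\infty$ on all other measures. If $F$ is proper, then $\W_F=\A_F$. If moreover $H(\pi)$ depends only on finitely many integrals $\int c_j\,d\pi$ with $c_j\in\CXX$, the infimum defining $\W_F$ is attained.
\end{theorem}

The proof is in the appendix.

\section{Examples}\label{sec:examples}

\subsection{Nonconvex Regularizations and their Adversaries}

Let $c_0\in\CXX$.

\begin{example}[Support penalty]\label{ex:l0}
Take $f=c_0t+r(t)$ with $r(t)=t^2/2+\lambda\one_{t>0}$ and $\lambda>0$. Then $r^*(s)=(s_+^2/2-\lambda)_+$. The envelope $r^{**}$ equals $\sqrt{2\lambda}\,t$ on $[0,\sqrt{2\lambda}]$ and equals $r$ beyond, so $\delta(f)=\lambda$. For atomless marginals,
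\[
\min_{p\rho\in\Pi}\ \int\Big(c_0p+\frac{p^2}2\Big)d\rho+\lambda\,\rho(p>0)
=\sup_{c\in\CXX}\ \T_c-\int\Big(\frac{(c-c_0)_+^2}{2}-\lambda\Big)_+d\rho .
\]
Charging for the support therefore lets the adversary raise the cost by $\sqrt{2\lambda}$ for free. For general marginals the two sides differ by at most $\lambda(a+b-ab)$.
\end{example}

\begin{example}[Sparse rows and columns]
In Theorem~\ref{thm:budget}, take $m=1$, $\bb r=\one_{t>0}$ and $\bb s=\bb s'=\kappa$. Each point is then matched with at most a fraction $\kappa$ of the other measure. This is a continuous, two-sided analogue of the constraint of \citet{lpb}. With atomless marginals there is no gap, and a sparse optimal plan exists whenever the value is finite. On a compact subset of $\R^d$, the same holds after adding the subspace robust objective of \citet{srw}, which is a continuous convex function of $\int(x-y)(x-y)^\top d\pi$.
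\end{example}

\subsection{Limits of the Formula}

Let $\mu=\nu$ be Lebesgue measure on $[0,1]$, and let $\pi^-$ and $\pi^+$ have densities $2\cdot\one_{x<1/2}$ and $2\cdot\one_{x>1/2}$. Their midpoint is $\rho$, so $\A_F\le F^{**}(\rho)\le\frac12(F(\pi^-)+F(\pi^+))$ for any $F$.

\begin{example}[Nonlocal nonconvexity]
Let $F(\pi)=-(\int(x-\frac12)\,d\pi)^2$ on probability measures and $F=+\infty$ elsewhere. Then $\W_F=0$ and $\A_F\le-1/16$. So the absence of atoms does not give~\eqref{eq:pc} for every lsc functional.
\end{example}

\begin{example}[A discontinuous convex term]
Let $F=H+I_f$, where $H=\iota(\pi\in[\pi^-,\pi^+])$ and $f=t(2-t)+\iota(t\le2)$. The only coupling on this segment is $\rho$, so $\W_F=1$ and $\A_F\le0$. An arbitrary lsc convex term is thus allowed in~\eqref{eq:F}, but not as the summand $H$ of Theorem~\ref{thm:budget}.
\end{example}

\section{Existence of an Optimal Adversarial Cost}\label{sec:dual}

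In this section and the next, $\X$ is compact and $c_0\in\CXX$. For a Borel function $r:[0,\infty)\to[0,+\infty]$ we write
\[
\W_r=\inf_{p\rho\in\Pi}\int\big(c_0p+r(p)\big)d\rho,\qquad
\A_r=\sup_{c\in\CXX}J_r(c),\qquad J_r(c)=\T_c-\int r^*(c-c_0)\,d\rho .
\]
The Fenchel--Young inequality gives $\A_r\le\W_r$. If $r$ is proper, lsc and superlinear, these are the values $\W_F$ and $\A_F$ of $F=I_f$ with $f=c_0t+r(t)$. Let $\mathcal E\subset\CXX$ be the set of costs $\phi\oplus\psi$ such that, for all $x,x',y,y'$,
\begin{equation}\label{eq:modulus}
|\phi(x)-\phi(x')|\le\|c_0(x,\cdot)-c_0(x',\cdot)\|_\infty,\qquad
|\psi(y)-\psi(y')|\le\|c_0(\cdot,y)-c_0(\cdot,y')\|_\infty .
\end{equation}
This set is closed and equicontinuous, and its elements satisfy $\osc(c)\le2\osc(c_0)$ and $\T_c=\int c\,d\rho$.

\begin{theorem}\label{thm:dual}
Let $r:[0,\infty)\to[0,+\infty]$ be Borel and finite at two points $t_0<1<t_1$.
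\begin{enumerate}
\item[(i)] If $r$ is lsc and superlinear, then $\A_r=J_r(c^\star)$ for some $c^\star\in\mathcal E$.
\item[(ii)] If $\mu$ and $\nu$ are atomless, then $\W_r=\A_r=J_r(c^\star)$ for some $c^\star\in\mathcal E$, with no further assumption on $r$.
\end{enumerate}
\end{theorem}

Part (i) depends only on $r^{**}$. It follows from the usual $c$-transform argument (see \citealp{dg}), which we give because $r^*$ need not be differentiable.

\begin{proof}
(i) The function $r^*$ is finite, convex and nondecreasing. Since $r^*(s)\ge t_is-r(t_i)$ for $i=0,1$, there are $\kappa,C>0$ with
\begin{equation}\label{eq:coercive}
s-r^*(s)\le C-\kappa|s| .
\end{equation}
On a superlevel set of $J_r$ in $\mathcal E$, both $\int|c|\,d\rho$ and $\osc(c)$ are therefore bounded. As $J_r$ is continuous, these sets are compact by the Arzel\`a--Ascoli theorem. It remains to show that $\A_r=\sup_{\mathcal E}J_r$.

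By Kantorovich duality, $\T_c$ is the supremum of $\int\phi\oplus\psi\,d\rho$ over continuous $\phi\oplus\psi\le c$. Since $r^*$ is nondecreasing, we get $\A_r=\sup_{\phi,\psi}J_r(\phi\oplus\psi)$, as in \citet{pc}. Fix $\psi$. For each $x$, the concave function $s\mapsto s-\int r^*(s+\psi(y)-c_0(x,y))\,d\nu(y)$ has a least maximizer, by~\eqref{eq:coercive}. In terms of the right derivative of $r^*$, it is
\[
\phi(x)=\min\Big\{s:\int(r^*)'_+\big(s+\psi(y)-c_0(x,y)\big)\,d\nu(y)\ge1\Big\}.
\]
Because $(r^*)'_+$ is nondecreasing, this $\phi$ satisfies the first inequality of~\eqref{eq:modulus}. Using it in place of the original $\phi$ does not decrease $J_r$. Replacing $\psi$ in the same way then gives an element of $\mathcal E$.

(ii) Extend $t_0,t_1$ to a sequence $(t_i)$ such that the points $(t_i,r(t_i))$ are dense in $\{(t,r(t)):r(t)<\infty\}$. For $N\ge1$ let $r_N=r+\iota(t\in\{t_0,\dots,t_N\})$. Each $r_N$ is lsc and superlinear, and $r_N^*\uparrow r^*$. Hence $J_{r_N}\downarrow J_r$ pointwise. By Theorem~\ref{thm:main}(i) and part (i),
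\[
-\infty<\W_r\le\W_{r_N}=\max_{\mathcal E}J_{r_N}.
\]
The sets $\{c\in\mathcal E:J_{r_N}(c)\ge\W_r\}$ are thus nonempty, compact and decreasing. A common point $c^\star$ satisfies $J_r(c^\star)\ge\W_r\ge\A_r$.
\end{proof}

\section{Sharp Rates for Smooth Regularizers}\label{sec:smooth}

The bound~\eqref{eq:main} pays for about one unrounded entry in each row and column. If $r$ is smooth, it is cheaper to round these entries too and to spread the resulting marginal error over the rest of the plan.

\begin{definition}
Let $\gamma\in[1,2]$. A function $r:[0,\infty)\to[0,\infty)$ is \emph{$\gamma$-regular} if it is lsc, superlinear and bounded on bounded sets, and if for each $M$ there is $L_M$ such that
\begin{equation}\label{eq:smooth}
r(t+tu)+r(t-tu)-2r(t)\le L_M|u|^\gamma\qquad(0\le t\le M,\ |u|\le\tfrac12).
\end{equation}
\end{definition}

Condition~\eqref{eq:smooth} holds with $\gamma=2$ if $r$ is concave, or if $r$ is $C^2$ on $(0,\infty)$ and $t^2r''(t)$ is bounded above near $0$. It is preserved by finite sums and minima. So the entropy $t\log t-t+1$ and the square $t^2/2$ remain $2$-regular after adding any nonnegative concave penalty, as in Example~\ref{ex:l0}.

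\begin{theorem}\label{thm:smooth}
Let $r$ be $\gamma$-regular. There is a constant $C$, depending only on $r$ and $\osc(c_0)$, such that for all $\mu$ and $\nu$,
\[
0\le\W_r-\A_r\le C\,(a+b)^\gamma .
\]
\end{theorem}

The difficulty is that the support of the plan may be disconnected, or nearly so, and then some marginal errors cannot be corrected cheaply. We show that these errors span a space of bounded dimension, and we round orthogonally to it. The rounding releases a constraint once few of its variables remain fractional, an idea of \citet{bf}.

\begin{proof}
Let $h=a+b$. By Theorem~\ref{thm:main}(i) we may assume $h>0$.

\emph{Step 1: a first rounding.}
Take $c^\star$ from Theorem~\ref{thm:dual}(i). Put $s=c^\star-c_0$ and
\[
\Delta(z,t)=r(t)-s(z)t+r^*(s(z))\ \ge0 .
\]
If $p\rho\in\Pi$, then $\int c^\star p\,d\rho=\T_{c^\star}$, so
\begin{equation}\label{eq:gap}
\W_r-\A_r\le\int\big(c_0p+r(p)\big)d\rho-J_r(c^\star)=\int\Delta(z,p(z))\,d\rho(z).
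\end{equation}
Let $\bar p$ be a minimizer in Lemma~\ref{lem:relax}(iii), with $t^\pm$ and $\theta$ as in~\eqref{eq:two}. The same computation shows that $(1-\theta)\Delta(t^-)+\theta\Delta(t^+)$ has integral $I_{f^{**}}(\bar p)-\A_r=0$. Hence $\Delta(t^\pm)=0$.

Since $\int t^-d\rho\le1$, there is a point where $t^-\le1$ and $\Delta(t^-)=0\le\Delta(2)$. At that point $s\,(2-t^-)\le r(2)$, so $s\le r(2)$. It follows that $s\le\bar s:=r(2)+3\osc(c_0)$ everywhere. The equality $\Delta(t^+)=0$ implies $t^+\in\partial r^*(s)$, so
\[
t^+\le M:=\max\{1,\ r^*(\bar s+1)-r^*(\bar s)\}.
\]
The affine function $t\mapsto st-r^*(s)$ takes the values $r(t^\pm)\ge0$ at $t^\pm$. Therefore $\Delta\le D:=\sup_{[0,M]}r$ on $[t^-,t^+]$.

Apply Lemma~\ref{lem:round} to $\theta$ with $w=t^+-t^-$, $U=V=\X$, $k=0$ and $\ell=0$. We get $\theta_0$ such that $p_0=t^-+\theta_0w$ has unit marginals and $E_0=E(\theta_0)$ has mass at most $h$. By~\eqref{eq:gap}, $\W_r-\A_r\le Dh$. This proves the theorem when $h>1/(800M^2)$. From now on, $h\le1/(800M^2)$.

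\emph{Step 2: the part of the plan used for corrections.}
Write $E^x$ and $E^y$ for the sections of a set $E\subset\X^2$. Let
\[
U=\{x:\nu(E_0^x)>1/(2M)\},\qquad V=\{y:\mu(E_0^y)>1/(2M)\}.
\]
By Markov's inequality, $\mu(U),\nu(V)\le2Mh$. Let $q=p_0\one_{(U^c\times V^c)\setminus E_0}$, with marginals $d_1=\int q\,d\nu$ and $d_2=\int q\,d\mu$. On $U^c$,
\[
1\ge d_1\ge1-\tfrac12-2M^2h\ge\tfrac14 ,
\]
and the same bounds hold for $d_2$ on $V^c$. On the Hilbert space $\mathcal H=L^2(U^c,d_1\mu)\times L^2(V^c,d_2\nu)$, define
\[
K(\xi,\eta)=\Big(\frac1{d_1}\int q\,\eta\,d\nu,\ \ \frac1{d_2}\int q\,\xi\,d\mu\Big).
\]
This operator is self-adjoint, and its two blocks have kernel $q/(d_1d_2)\le16M$. Its squared Hilbert--Schmidt norm is $2\int_{U^c\times V^c}q^2/(d_1d_2)\,d\rho\le32M$. The eigenvectors with eigenvalue at most $-1/2$ therefore span a space $\mathcal V$ of dimension $k\le128M$. On $\mathcal V^\perp$, the operator $I+K$ has an inverse of norm at most $2$. By the Cauchy--Schwarz inequality, $(d_1^{-1}\int q\eta\,d\nu)^2\le d_1^{-1}\int q\eta^2d\nu\le16M\int\eta^2d_2\,d\nu$, and similarly for the second component. Thus
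\begin{equation}\label{eq:K}
\|Kv\|_\infty\le4\sqrt M\,\|v\|_{\mathcal H}.
\end{equation}
We extend elements of $\mathcal H$ by zero on $U$ and $V$. Let $(\xi_i,\eta_i)_{i\le k}$ be a basis of $\mathcal V$, and let $\bb g=(w\,(\xi_i\oplus\eta_i))_{i\le k}$.

\emph{Step 3: iterated rounding.}
Given $\theta_j$, put $E_j=E(\theta_j)$, $p_j=t^-+\theta_jw$ and
\[
U_j=U\cup\{x:\nu(E_j^x)>4h\},\qquad V_j=V\cup\{y:\mu(E_j^y)>4h\}.
\]
Obtain $\theta_{j+1}$ from $\theta_j$ by Lemma~\ref{lem:round} with the data $U_j$, $V_j$, $w$, $\bb g$ and $\ell=0$. Both $\mu(U_j)$ and $\nu(V_j)$ are at most $2Mh+\rho(E_j)/(4h)$, so
\[
\rho(E_{j+1})\le h\mu(U_j)+h\nu(V_j)+kh^2\le\tfrac12\rho(E_j)+132Mh^2 .
\]
For $N=\lceil\log_2(1/h)\rceil$, this gives $\rho(E_N)\le265Mh^2$.

Let $e_1$ and $e_2$ be the row and column integrals of $p_N-p_0$. If $x\in U_j$ for all $j<N$, and in particular if $x\in U$, then $e_1(x)=0$. Otherwise let $j$ be the first index with $x\notin U_j$. The row integrals of $p_j$ and $p_0$ agree at $x$, and $|p_N-p_j|\le M\one_{E_j}$ because rounded values never change. Hence $|e_1(x)|\le4Mh$. Likewise, $e_2=0$ on $V$ and $|e_2|\le4Mh$. So $e=(e_1/d_1,e_2/d_2)\in\mathcal H$ satisfies $\|e\|_\infty\le16Mh$. It lies in $\mathcal V^\perp$, since the constraints given by $\bb g$ yield
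\[
\langle e,(\xi_i,\eta_i)\rangle_{\mathcal H}=\int(\theta_N-\theta_0)\,w\,(\xi_i\oplus\eta_i)\,d\rho=0 .
\]

\emph{Step 4: correcting the marginals.}
Let $v=(\xi,\eta)\in\mathcal V^\perp$ solve $(I+K)v=-e$. Then $\|v\|_{\mathcal H}\le2\|e\|_{\mathcal H}\le2\sqrt2\,\|e\|_\infty$. From $v=-e-Kv$ and~\eqref{eq:K},
\[
\|v\|_\infty\le(1+8\sqrt{2M})\,16Mh\le200M^{3/2}h .
\]
Thus $u=\xi\oplus\eta$ satisfies $|u|\le400M^{3/2}h\le1/2$. Set $p=p_N+qu$. On $U^c$, the row integral of $qu$ is $d_1\xi+\int q\eta\,d\nu=-e_1$. On $U$, both this integral and $e_1$ vanish. The same holds for columns, so $p$ has unit marginals.

Where $q=0$, we have $p=p_N\ge0$ and $\Delta(p)\le D\one_{E_N}$. Where $q>0$, we are outside $E_0$, so $p_N=q\in\{t^-,t^+\}$ and $p=q(1+u)\ge0$. There $\Delta(q)=0$, and since $\Delta\ge0$ differs from $r$ by an affine function,~\eqref{eq:smooth} gives
\[
\Delta(p)\le\Delta(q+qu)+\Delta(q-qu)-2\Delta(q)\le L_M|u|^\gamma .
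\]
By~\eqref{eq:gap}, $\W_r-\A_r\le265DMh^2+L_M(400M^{3/2}h)^\gamma$, and $h^2\le h^\gamma$.
\end{proof}

The exponent cannot be raised, and smoothness beyond order two does not help.

\begin{proposition}\label{prop:lower}
Let $\mu=\nu$ be uniform on an odd number $n$ of points, and let $c_0=0$. For $\gamma\in[1,2]$, the function $r(t)=\dist(t,\{0,2\})^\gamma+(t-2)_+^2$ is $\gamma$-regular, and $\W_r-\A_r\ge n^{-\gamma}$. For the polynomial $r(t)=t^2(t-2)^2$, we have $\W_r-\A_r\ge n^{-2}$.
\end{proposition}

\begin{proof}
Regularity follows from the inequality $|s+v|^\gamma+|s-v|^\gamma\le2|s|^\gamma+2|v|^\gamma$, the Lipschitz derivative of $(t-2)_+^2$, and the stability of~\eqref{eq:smooth} under sums and minima. In both cases $r(0)=r(2)=0$, so $\A_r\le r^{**}(1)=0$. If $p\rho\in\Pi$, each row of $p$ sums to the odd number $n$, while every vector in $\{0,2\}^n$ has an even sum. So the mean of $\dist(p,\{0,2\})$ over each row is at least $1/n$. Jensen's inequality gives $\int\dist(p,\{0,2\})^\gamma\,d\rho\ge n^{-\gamma}$. For the polynomial, use $t^2(t-2)^2\ge\dist(t,\{0,2\})^2$.
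\end{proof}

\begin{remark}
On a finite space the proof of Theorem~\ref{thm:smooth} is constructive. Starting from an exact solution of the convexified problem and its decomposition~\eqref{eq:two}, it finds a vertex in each of $N+1$ polytopes and diagonalizes one symmetric matrix. The output is an exact coupling whose nonconvex objective is within $C(a+b)^\gamma$ of the global minimum.
\end{remark}

\section{Conclusion}

For integral regularizers, the adversarial interpretation of regularized OT needs convexity only because of the atoms of the marginals. Without atoms it is exact. With atoms, its worst-case error is $a+b-ab$ times the nonconvexity, and of order $(a+b)^2$ for smooth regularizers. We have not optimized the constant in Theorem~\ref{thm:smooth}, which depends on the bound $M$ on the density. Its sharp behaviour as the regularization strength tends to zero is left open.

\appendix
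\section{Proofs}

\subsection{Closedness of a Convex Hull}

\begin{lemma}\label{lem:hull}
Let the components of $\bb f=(f_0,\dots,f_m):[0,\infty)\to(-\infty,+\infty]^{m+1}$ be lsc and bounded below, with $f_0$ superlinear. Then $Q=\conv\{(t,\bb v)\in[0,\infty)\times\R^{m+1}:\bb v\ge\bb f(t)\}$ is closed.
\end{lemma}

\begin{proof}
We may assume $\bb f\ge0$. Let $(t^n,\bb v^n)\in Q$ converge to $(t,\bb v)$. By Carath\'eodory's theorem, $t^n=\sum_i\lambda_i^nt_i^n$ and $\bb v^n\ge\sum_i\lambda_i^n\bb f(t_i^n)$ for convex combinations of $m+3$ points. Along a subsequence, $\lambda_i^n\to\lambda_i$ and $t_i^n\to t_i\in[0,\infty]$. If $t_i=\infty$, then $\lambda_i^nt_i^n\to0$ and $\lambda_i=0$, because $\lambda_i^nf_0(t_i^n)$ is bounded and $f_0$ is superlinear. Hence $t=\sum_{\lambda_i>0}\lambda_it_i$. Lower semicontinuity and nonnegativity give $\bb v\ge\sum_{\lambda_i>0}\lambda_i\bb f(t_i)$, so $(t,\bb v)\in Q$.
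\end{proof}

\subsection{Proof of Lemma~\ref{lem:relax}}

\begin{proof}
(i) From~\eqref{eq:F}, $F^*(c)=G^*(c)+\sup_p\int(cp-f(p))\,d\rho$. The supremum is at most $\int f^*(c)\,d\rho$, which is finite because $c$ is bounded and $f^*$ is monotone in $s$. By lower semicontinuity and superlinearity, we can select a measurable $p\ge0$ with $cp-f(p)=f^*(c)$. It satisfies $p\le f^*(c+1)-f^*(c)$, so it is integrable and gives equality.

(ii) Suppose $I_{f^{**}}(p)\le\lambda$. We have $sp\le f^{**}(p)+f^*(s)$ and $f^{**}(p)+f^*(0)\ge0$. So for every $s>0$ and every measurable $S$,
\[
s\int_Sp\,d\rho\le\lambda+\int f^*(0)\,d\rho+\int_S\big(f^*(s)-f^*(0)\big)d\rho .
\]
The sublevel set is therefore bounded and uniformly integrable. It is convex, and closed in norm by Fatou's lemma. By the Dunford--Pettis theorem it is weakly compact.

(iii) Define $\bar F$ by~\eqref{eq:F} with $f^{**}$ in place of $f$. It is convex and not identically $+\infty$, and $\bar F^*=F^*$ by (i). Choose $c_1$ with $G^*(c_1)<\infty$. Then $G_1(\sigma)=G(\sigma)-\int c_1\,d\sigma$ is bounded below, $f_1=f-c_1t$ is an integrand, and
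\[
\bar F(\pi)-\int c_1\,d\pi=\inf_{p\in L^1_+(\rho)}\ G_1(\pi-p\rho)+I_{f_1^{**}}(p).
\]
The function being minimized is bounded below and jointly lsc in $(\pi,p)$ for the weak topologies. By (ii), on each of its sublevel sets $p$ stays in a weakly compact set. So the infimum is attained, and the projections of these sublevel sets onto the variable $\pi$ are closed. Thus $\bar F$ is proper and lsc, and Theorem~A gives $\A_F=\A_{\bar F}=\min_\Pi\bar F$.

(iv) Fix $z$ outside a null set. By Lemma~\ref{lem:hull} with $m=0$, the epigraph of $f^{**}$ is the convex hull of the epigraph of $f$. The point $(\bar p,f^{**}(\bar p))$ therefore lies in a triangle with vertices in the epigraph of $f$. It is a boundary point of the hull, so it lies on a side of this triangle. Since $f\ge f^{**}$ and $f^{**}$ is convex, the endpoints that carry positive weight lie on the graph of $f$. This gives~\eqref{eq:two}, where we take $t^-=t^+$ and $\theta=1/2$ if only one endpoint carries weight. The conditions on $(z,t^-,t^+,\theta)$ are jointly measurable, so there is a measurable selection.
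\end{proof}

\subsection{Proof of Theorem~\ref{thm:budget}}

\begin{proof}
Adding $f^*(\cdot,0)$ to $f$ shifts both values by the same constant, so we assume $f\ge0$. Let $Q(z)\subset[0,\infty)^{m+2}$ be the closed convex set that Lemma~\ref{lem:hull} associates with $(f(z,\cdot),\bb r(z,\cdot))$. For $p\in L^1_+(\rho)$, define
\[
\bar I(p)=\inf\Big\{\int v_0\,d\rho\ :\ (p,v_0,\bb v)(z)\in Q(z)\text{ a.e., and $\bb v$ is within budget}\Big\},
\]
where $v_0$ and $\bb v$ are measurable. This functional is convex, and $\bar I\ge I_{f^{**}}$.

Suppose $p_n\to p$ in $L^1$, and let $(v_0^n,\bb v^n)$ be admissible for $p_n$ with $\int v_0^n\,d\rho\le\lambda+1/n$. The budgets make $(v_0^n,\bb v^n)$ bounded in $L^1$. By Koml\'os's theorem, the Ces\`aro means of a subsequence of $(p_n,v_0^n,\bb v^n)$ converge almost everywhere to some $(p,v_0,\bb v)$, which takes its values in $Q(z)$. By Fatou's lemma, $\bb v$ is within budget and $\int v_0\,d\rho\le\lambda$. So the infimum defining $\bar I$ is attained when it is finite, and the sublevel sets of $\bar I$ are closed in norm. By convexity and Lemma~\ref{lem:relax}(ii) they are weakly compact, so their images in $\MXX$ are closed.

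Let $\bar F(p\rho)=H(p\rho)+\bar I(p)$, with $\bar F=+\infty$ on other measures. It is lsc and convex, and it is proper because $\bar F\le F$. By Theorem~A,
\[
\min_\Pi\bar F=\A_{\bar F}\le\A_F\le\W_F .
\]
We may assume that the minimum is finite. Let it be attained at $\bar p\rho$, and let $(v_0,\bb v)$ attain $\bar I(\bar p)$. By Carath\'eodory's theorem and measurable selection, there are measurable convex weights $\lambda_i$ and points $t_i$, for $i\le m+3$, such that $f(t_i)$ and $\bb r(t_i)$ are finite and
\[
\bar p=\sum_i\lambda_it_i,\qquad v_0\ge\sum_i\lambda_if(t_i),\qquad \bb v\ge\sum_i\lambda_i\bb r(t_i).
\]
Let $c_1,\dots,c_k\in\CXX$ be nonnegative. Apply Lemma~\ref{lem:pure} to $\bb u_i=(t_i,f(t_i),\bb r(t_i),c_1t_i,\dots,c_kt_i)$, and put $p=\sum_i\one_{S_i}t_i$. Then $p\rho\in\Pi$, the function $\bb r(\cdot,p)$ is within budget, and
\[
I_f(p)\le\bar I(\bar p),\qquad \int c_jp\,d\rho=\int c_j\bar p\,d\rho\quad(j\le k).
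\]
Since $p$ and $\bar p$ both have mass one, the sign condition on the $c_j$ can be removed by adding constants. So $p\rho$ can be chosen in any neighbourhood of $\bar p\rho$ in $\Pi$, and the continuity of $H$ gives $\W_F\le\bar F(\bar p\rho)$. This proves $\W_F=\A_F$. If $H$ depends only on the integrals of $c_1,\dots,c_k$, then $H(p\rho)=H(\bar p\rho)$, and $p\rho$ is a minimizer.
\end{proof}

\end{document}
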